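\documentclass[final,3p,times]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tf}{\widetilde{f}}

\begin{document}

\begin{frontmatter}

\title{A Short Convergence Proof of the Primal-Dual Algorithm\\ for Distributed Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper revisits the theorem of Lei, Chen, and Fang that their projected primal-dual algorithm, run with a constant step size, brings all agents of a network to a common solution of a constrained convex problem. A short self-contained proof is given, with the original step sizes and the original local Lipschitz condition. A shift of the multiplier index reduces the Lyapunov estimate to one use of the projection inequality. The gradient term is then bounded by adding midpoint inequalities along a row of parallelograms. This removes the need for cocoercivity of the gradient, on which the earlier arguments rest and which can fail under the hypotheses of the theorem. The $O(1/k)$ rate for the unconstrained problem is recovered as well. Two examples clarify the hypotheses.
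\end{abstract}

\end{frontmatter}

\section{Introduction}

Optimization over multi-agent networks is usually approached either in the primal domain, as in \cite{NO}, or in the primal-dual domain, as in \cite{LCF,AS,WL}. An attraction of the second approach is that an exact solution can be reached with a constant step size.

This paper is concerned with the algorithm of Lei, Chen, and Fang \cite{LCF}, by which $n$ agents minimize $\sum_i f_i$ over $\bigcap_i\Omega_i$ while agent $i$ knows only $f_i$ and $\Omega_i$. Their main result \cite[Theorem 4.1]{LCF} says that an explicit Lyapunov function decreases, that the iterates stay in an explicit ball, and that all agents converge to one optimal solution. The step size is tied to the Lipschitz constant of the gradient on a compact set $K$ only, namely the part of the ball allowed by the local constraints. This set may have empty interior, and one has to prove that the iterates do not leave it.

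The contribution here is a short proof of that theorem. It consists of an inequality for convex functions, proved by a telescoping sum (Lemma \ref{lem:three}), a three-line estimate for one step of the algorithm (Lemma \ref{lem:step}), and the usual subsequence argument. From convex analysis it takes only the descent lemma and the basic properties of the projection. Feasibility of the initial estimates, which is used in \cite{LCF} without being stated, is made explicit and is shown to be indispensable.

The original proof expands the error recursion at length \cite[(15)--(27)]{LCF}. It then appeals to cocoercivity of the gradient, that is, to the Baillon--Haddad theorem \cite{BH}. Shorter computations are known from operator splitting, where a primal-dual step is examined in a weighted norm \cite{HY,Condat,Vu}; a recent version is \cite[Section 5.1.2]{DY}. These also use cocoercivity, and the results of \cite{Condat,Vu,DY}, like the rates of \cite{WL}, assume a globally Lipschitz gradient. One cannot reduce to that case by extending the function from $K$ with the same constant \cite{Drori}, and cocoercivity may be false on $K$ (Example 5.1). The shortest complete route we can assemble from earlier work therefore goes through the Baillon--Haddad theorem on open convex sets \cite{PV,WW}. It further requires restricting to the affine hull of $K$, passing from the relative interior to the boundary, and applying Young's inequality. Lemma \ref{lem:three} replaces all four steps, and its proof is shorter than the proof in \cite{WW} of the first step alone.

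Several ingredients are borrowed. The Lyapunov function, the form of its decrement, and the plan of the rate proof come from \cite{LCF}. The shift of the multiplier index appears, without constraints, in \cite[Lemma 3]{AS}. The closing argument is the standard one for Fej\'er monotone sequences \cite[Chapter 5]{BC}. On the whole space, the inequality of Lemma \ref{lem:three} is a known consequence of cocoercivity \cite[Chapter 7]{CV}. Subdivision of a segment is used for related purposes in \cite{Drori,WW}, and comparing the diagonals of a parallelogram is the finite-difference form of polarization. What we have not seen elsewhere is the resulting direct proof of the inequality on an arbitrary convex set, with the third point allowed to lie outside the set.

Section 2 fixes the notation and the problem. Section 3 writes the algorithm as a fixed point iteration, and Section 4 contains the convergence results and their proofs. Section 5 gives the two examples, and Section 6 concludes.

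\section{Preliminaries and Problem Statement}

We collect here all the standard facts used in the proofs, and then state the problem.

\subsection{Graph Theory}

The agents are the nodes $\mathcal{V}=\{1,\dots,n\}$, $n\ge2$, of an undirected graph $\mathcal{G}$. The weights $a_{ij}=a_{ji}$ are positive on edges and zero elsewhere. The Laplacian $\mathcal{L}$, given by $(\mathcal{L}v)_i=\sum_j a_{ij}(v_i-v_j)$, is symmetric and satisfies $\langle v,\mathcal{L}v\rangle=\frac12\sum_{i,j}a_{ij}(v_i-v_j)^2$. Hence $\mathcal{L}\succeq0$, and for a connected graph its kernel is spanned by the all-ones vector $\mathbf{1}$. Its largest eigenvalue is denoted by $\kappa_n$.

\subsection{Gradient and Projection Operator}

Let a differentiable function $h$ be convex on a convex set $K$, with $\nabla h$ Lipschitz on $K$ with constant $l$. Integration along a segment gives the descent lemma
\begin{equation}\label{descent}
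0\le h(a)-h(c)-\langle\nabla h(c),a-c\rangle\le\tfrac l2\|a-c\|^2\qquad\forall a,c\in K.
\end{equation}
Writing this for $a$ and for $b$, with $c=\frac{a+b}2$, and adding, we get
\begin{equation}\label{mid}
0\le h(a)+h(b)-2h\big(\tfrac{a+b}2\big)\le\tfrac l4\|a-b\|^2\qquad\forall a,b\in K.
\end{equation}

The projection $P_C\{u\}$ onto a nonempty closed convex set $C$ is the unique $p\in C$ such that $\langle u-p,c-p\rangle\le0$ for all $c\in C$. Consequently,
\begin{equation}\label{proj}
\|P_C\{u\}-P_C\{v\}\|^2\le\langle P_C\{u\}-P_C\{v\},\,u-v\rangle ,
\end{equation}
and $P_C$ is continuous. Moreover, if $h$ is differentiable and convex on $C$ and $\alpha>0$, then
\begin{equation}\label{opt}
p\text{ minimizes }h\text{ over }C\iff p=P_C\{p-\alpha\nabla h(p)\}.
\end{equation}

\subsection{Problem Formulation}

Agent $i$ holds a closed convex set $\Omega_i\subset\R^m$ and a differentiable function $f_i:\R^m\to\R$ that is convex on $\Omega_i$. The common task is
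\begin{equation}\label{problem}
\text{minimize }\ f(x)=\sum_{i=1}^nf_i(x)\quad\text{subject to }\ x\in\Omega_o=\bigcap_{i=1}^n\Omega_i .
\end{equation}
We write $f^*$ for the optimal value and $\Omega_o^*$ for the set of solutions. The conditions of \cite{LCF} are the following.
\begin{description}
\item[A1] The relative interior of $\Omega_o$ is nonempty.
\item[A2] $\mathcal{G}$ is connected.
\item[A3] Each $\nabla f_i$ is locally Lipschitz on $\Omega_i$.
\end{description}

\section{Algorithm Design}

We recall the algorithm of \cite{LCF} and put it in a form suited to the proof.

\subsection{An Equivalent Problem}

For $X=\mathrm{col}\{x_1,\dots,x_n\}$ put $\tf(X)=\sum_if_i(x_i)$, and let $\Omega=\prod_i\Omega_i$. Under A2, the points of $\Omega$ with $(\mathcal{L}\otimes I_m)X=0$ are exactly the points $\mathbf{1}\otimes x$ with $x\in\Omega_o$. So \eqref{problem} amounts to minimizing $\tf$ over $\Omega$ under this linear constraint, with Lagrange function
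\[
\phi(X,\Lambda)=\tf(X)+\langle\Lambda,(\mathcal{L}\otimes I_m)X\rangle .
\]
A pair $(X,\Lambda)$ is a \emph{saddle point} if $X$ minimizes $\phi(\cdot,\Lambda)$ over $\Omega$ and $\Lambda$ maximizes $\phi(X,\cdot)$ over $\R^{mn}$.

\subsection{Distributed Primal-Dual Algorithm}

Fix a step size $\alpha>0$ and set
\[
A=\alpha(\mathcal{L}\otimes I_m),\qquad \W=I-A+A^2 .
\]
With the estimates $x_{i,k}$ and multipliers $\lambda_{i,k}$ of the agents stacked into $X_k$ and $\Lambda_k$, the algorithm reads
\begin{equation}\label{alg}
X_{k+1}=P_\Omega\{X_k-\alpha\nabla\tf(X_k)-A(\Lambda_k+X_k)\},\qquad
\Lambda_{k+1}=\Lambda_k+AX_k .
\end{equation}
Substitute $\Lambda_k=\Lambda_{k+1}-AX_k$ in the first equation. The pairs $U_k=(X_k,\Lambda_{k+1})$ then obey $U_{k+1}=T(U_k)$, where $T(X,\Lambda)=(X^+,\Lambda^+)$ is defined by
\begin{equation}\label{T}
X^+=P_\Omega\{\W X-A\Lambda-\alpha\nabla\tf(X)\},\qquad \Lambda^+=\Lambda+AX^+ .
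\end{equation}

\begin{lem}\label{lem:fix}
Assume A2. The fixed points of $T$ are the saddle points of $\phi$. Every such point $(X,\Lambda)$ has $AX=0$ and $X=\mathbf{1}\otimes x$ with $x\in\Omega_o^*$.
\end{lem}
\textbf{Proof:} Since $AX=0$ implies $\W X=X$, the pair $(X,\Lambda)$ is fixed if and only if
\[
AX=0\quad\text{and}\quad X=P_\Omega\{X-\alpha\nabla_X\phi(X,\Lambda)\}.
\]
The first condition says that $\Lambda$ maximizes the affine function $\phi(X,\cdot)$. By \eqref{opt}, the second says that $X$ minimizes $\phi(\cdot,\Lambda)$ over $\Omega$. When both hold, $X=\mathbf{1}\otimes x$ with $x\in\Omega_o$, and $f(x)=\phi(X,\Lambda)\le\phi(\mathbf{1}\otimes x',\Lambda)=f(x')$ for all $x'\in\Omega_o$. \hfill$\blacksquare$

\section{Convergence Analysis}

The two theorems of \cite{LCF} are stated in Section 4.1 under their original numbers. Sections 4.2 and 4.3 prove them.

\subsection{Main Results}

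Let $0<\alpha\le\frac1{2\kappa_n}$, so that $0\preceq A\preceq\frac12I$. Then
\begin{equation}\label{W}
\W=\tfrac34I+(\tfrac12I-A)^2\succeq\tfrac34I,\qquad \W+A^2=I-A(I-2A)\preceq I .
\end{equation}
Put $\M=\mathrm{diag}\{\W,I\}$ and $\mu=\lambda_{\min}(\M)=\lambda_{\min}(\W)\ge\frac34$. We use the inner product $\langle U,U'\rangle_\M=\langle U,\M U'\rangle$ and its norm $\|\cdot\|_\M$. Given a saddle point $U^*=(X^*,\Lambda^*)$, define
\begin{gather*}
V_k=\|U_k-U^*\|_\M^2=\langle X_k-X^*,\W(X_k-X^*)\rangle+\|\Lambda_{k+1}-\Lambda^*\|^2,\\
r=\sqrt{V_0/\mu},\qquad K=\{X\in\Omega:\|X-X^*\|\le r\}.
\end{gather*}
Let $l_r$ be a Lipschitz constant of $\nabla\tf$ on the compact convex set $K$, and put $\delta=\mu-\alpha l_r/2$.

\begin{thm}\label{thm1}
Assume A2 and A3. Let $(X^*,\Lambda^*)$ be a saddle point of $\phi$, and run \eqref{alg} from $X_0\in\Omega$ and $\Lambda_0\in\R^{mn}$. If $0<\alpha\le\frac1{2\kappa_n}$ and $\alpha l_r<\frac32$, then

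(i) $V_k$ is nonincreasing and convergent;

(ii) $d_k=\sqrt{\|X_k-X^*\|^2+\|\Lambda_{k+1}-\Lambda^*\|^2}\le r$ for all $k\ge0$;

(iii) there is $x^*\in\Omega_o^*$ such that $x_{i,k}\to x^*$ for every $i\in\mathcal{V}$.
\end{thm}

\begin{rem}\label{rem:start}
The Lyapunov function, the radius, and the step sizes are those of \cite{LCF}. Condition A1 is not needed, since the theorem starts from a given saddle point. The condition $X_0\in\Omega$ is absent from the statement in \cite{LCF}, but the proof there uses it just before (24) and again for (28). Without it all three conclusions can fail (Example 5.2). For an infeasible start, the theorem can be applied with time $1$ as the initial time. Alternatively, if $\tf$ is convex with $l_r$-Lipschitz gradient on the whole ball $\|X-X^*\|\le r$, the proof below works for any $X_0$, with that ball as $K$.
\end{rem}

The second theorem concerns the average $\bar X_k=\frac1{k+1}\sum_{p=0}^kX_p$. Write $G_k=\|X_k-X^*\|^2+\|\Lambda_k\|^2$.

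\begin{thm}\label{thm2}
In the setting of Theorem \ref{thm1}, let $\Omega_i=\R^m$ for all $i$. Then for all $k\ge0$
\begin{flalign*}
&\text{(i)}\quad(\mathcal{L}\otimes I_m)\bar X_k=\frac{\Lambda_{k+1}-\Lambda_0}{\alpha(k+1)},&\\
&\text{(ii)}\quad\tf(\bar X_k)\le f^*+\frac{G_0-G_{k+1}+\delta^{-1}(V_0-V_{k+1})}{2\alpha(k+1)},&\\
&\text{(iii)}\quad\tf(\bar X_k)\ge f^*-\frac{\langle\Lambda_{k+1}-\Lambda_0,\Lambda^*\rangle}{\alpha(k+1)} .&
\end{flalign*}
\end{thm}

\begin{rem}
The numerators are bounded by Theorem \ref{thm1}, so the disagreement and the cost error at $\bar X_k$ are $O(1/k)$. In \cite{LCF}, (ii) is stated with the larger constant $\delta^{-1}+1$ in place of $\delta^{-1}$.
\end{rem}

\subsection{Proof of Theorem \ref{thm1}}

Two lemmas precede the proof. Call $z$ a \emph{feasible direction} of a convex set $K$ at $p\in K$ if $p+\varepsilon z\in K$ for some $\varepsilon>0$. The point $p+z$ itself need not be in $K$.

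\begin{lem}\label{lem:three}
Let $K$ be any convex set, and let $h$ be a differentiable function that is convex on $K$ and whose gradient is $l$-Lipschitz on $K$. If $p,\,p+x\in K$ and $z$ is a feasible direction of $K$ at $p$, then
\[
\langle\nabla h(p+x)-\nabla h(p),\,z\rangle\ge-\tfrac l4\|z-x\|^2 .
\]
\end{lem}
\textbf{Proof:} Let $p+\varepsilon z\in K$. For an integer $N\ge1$ put $t=1/(N+\varepsilon^{-1})$ and
\[
a_j=p+jtx,\qquad b_j=a_j+tz,\qquad j=0,\dots,N .
\]
Since $jt+t/\varepsilon\le1$, these points are convex combinations of $p$, $p+x$, and $p+\varepsilon z$, so they lie in $K$. The diagonals $[a_j,b_{j+1}]$ and $[b_j,a_{j+1}]$ have a common midpoint $c_j$, and $b_j-a_{j+1}=t(z-x)$. Hence by \eqref{mid}
\[
h(a_j)+h(b_{j+1})\ \ge\ 2h(c_j)\ \ge\ h(b_j)+h(a_{j+1})-\tfrac l4t^2\|z-x\|^2 .
\]
Summing over $j=0,\dots,N-1$ and then using the left inequality in \eqref{descent} twice, we obtain
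\[
-\tfrac l4Nt^2\|z-x\|^2\le[h(b_N)-h(a_N)]-[h(b_0)-h(a_0)]\le t\,\langle\nabla h(b_N)-\nabla h(p),z\rangle .
\]
Divide by $t$ and let $N\to\infty$, so that $Nt\to1$ and $b_N\to p+x$. \hfill$\blacksquare$

\medskip
We return to the setting of Theorem \ref{thm1}, in which $\delta\ge\frac34-\frac{\alpha l_r}2>0$.

\begin{lem}\label{lem:step}
Let $\hat U=(\hat X,\hat\Lambda)$ be a fixed point of $T$. If $\hat X,X_k\in K$ and $X_{k+1}-\hat X$ is a feasible direction of $K$ at $\hat X$, then
\begin{equation}\label{fejer}
\|U_{k+1}-\hat U\|_\M^2\le\|U_k-\hat U\|_\M^2-\delta\|U_{k+1}-U_k\|^2 .
\end{equation}
\end{lem}
\textbf{Proof:} Write $(x,y)=U_k-\hat U$, $z=X_{k+1}-\hat X$, and $g=\nabla\tf(X_k)-\nabla\tf(\hat X)$. Since $A\hat X=0$, \eqref{T} gives $U_{k+1}-\hat U=(z,y+Az)$ and $U_{k+1}-U_k=(z-x,Az)$. Applied to the projections in $T(U_k)$ and $T(\hat U)$, \eqref{proj} gives
\[
\|z\|^2\le\langle z,\W x-Ay-\alpha g\rangle .
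\]
Using in turn \eqref{W}, this inequality, and Lemma \ref{lem:three} with $p=\hat X$, we find
\begin{align*}
\langle U_{k+1}-\hat U,\,U_{k+1}-U_k\rangle_\M
&=\langle z,(\W+A^2)z\rangle-\langle z,\W x-Ay\rangle\\
&\le\|z\|^2-\langle z,\W x-Ay\rangle\\
&\le-\alpha\langle z,g\rangle\ \le\ \tfrac{\alpha l_r}4\|z-x\|^2\ \le\ \tfrac{\alpha l_r}4\|U_{k+1}-U_k\|^2 .
\end{align*}
Twice the left side equals $\|U_{k+1}-\hat U\|_\M^2-\|U_k-\hat U\|_\M^2+\|U_{k+1}-U_k\|_\M^2$, and $\|\cdot\|_\M^2\ge\mu\|\cdot\|^2$. This proves \eqref{fejer}. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm1}:} By Lemma \ref{lem:fix}, $U^*$ is a fixed point of $T$. If $r=0$, then $U_k=U^*$ for all $k$, and the same lemma gives the theorem. Let $r>0$.

Every $X_{k+1}-X^*$ is a feasible direction of $K$ at $X^*$, because $X_{k+1}\in\Omega$ and $X^*$ is the center of the ball. If $V_k\le V_0$, then $d_k^2\le V_k/\mu\le r^2$, so $X_k\in K$ and Lemma \ref{lem:step} gives
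\begin{equation}\label{dec}
V_{k+1}\le V_k-\delta\|U_{k+1}-U_k\|^2 .
\end{equation}
By induction, $d_k\le r$ and \eqref{dec} hold for all $k$. This proves (i) and (ii), and shows that $T(U_k)-U_k\to0$.

By (ii), a subsequence of $U_k$ converges to some $\hat U=(\hat X,\hat\Lambda)$ with $\hat X\in K$. Since $T$ is continuous on $K\times\R^{mn}$, we have $T(\hat U)=\hat U$. All $X_k$ are now known to lie in $K$, so Lemma \ref{lem:step} applies to $\hat U$ for every $k$. Thus $\|U_k-\hat U\|_\M$ is nonincreasing and tends to zero along a subsequence. Hence $U_k\to\hat U$, and Lemma \ref{lem:fix} yields (iii). \hfill$\blacksquare$

\begin{rem}
The proof of Lemma \ref{lem:three} is valid in any normed space, with $\langle\cdot,\cdot\rangle$ read as the duality pairing. If $K$ is open, every direction is feasible. Put $g=\nabla h(p+x)-\nabla h(p)$ and $z=x-w$. For $l>0$ the lemma gives
\[
\langle g,x\rangle\ge\sup_w\big(\langle g,w\rangle-\tfrac l4\|w\|^2\big)=\tfrac1l\|g\|_*^2 .
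\]
So the Baillon--Haddad theorem on open convex sets is a consequence of the lemma. This includes the Banach space case, which was left open in \cite[Remark 3.2(ii)]{WW}.
\end{rem}

\subsection{Proof of Theorem \ref{thm2}}

\noindent\textbf{Proof:} (i) Add the multiplier updates in \eqref{alg} for the times $0,\dots,k$.

(ii) The projection is now the identity. Expand the squares in $G_{p+1}$ by \eqref{alg} and use $AX^*=0$. The terms $\langle\Lambda_p,AX_p\rangle$ cancel, leaving
\[
G_{p+1}-G_p=\|X_{p+1}-X_p\|^2-2\alpha\langle\nabla\tf(X_p),X_p-X^*\rangle-\langle X_p,(2A-A^2)X_p\rangle .
\]
Bound the three terms on the right by \eqref{dec}, by convexity together with $\tf(X^*)=f^*$, and by $2A-A^2\succeq0$, respectively. This gives
\[
2\alpha\big(\tf(X_p)-f^*\big)\le G_p-G_{p+1}+\delta^{-1}(V_p-V_{p+1}).
\]
Average over $p=0,\dots,k$ and apply Jensen's inequality.

(iii) Insert (i) in $f^*=\phi(X^*,\Lambda^*)\le\phi(\bar X_k,\Lambda^*)$. \hfill$\blacksquare$

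\section{Numerical Examples}

The following examples can be checked by hand and play no part in the proofs. In both, $n=m=2$, $a_{12}=1$, and $\Omega_1=\Omega_2=\R\times\{0\}$, so that $\kappa_n=2$. Conditions A1--A3 hold, and $(X^*,\Lambda^*)=(0,0)$ is a saddle point.

\medskip
\noindent\textbf{Example 5.1.} Cocoercivity with the constant $l_r$, which is invoked for \cite[(28)]{LCF}, need not hold on $K$. Take $f_i(s,t)=\frac12(s+t)^2$ and any feasible start with $r>0$. For distinct $X,Y\in K$, the difference $g=\nabla\tf(X)-\nabla\tf(Y)$ has norm $\sqrt2\,\|X-Y\|$. Thus $l_r=\sqrt2$, but
\[
\langle g,X-Y\rangle=\|X-Y\|^2<\sqrt2\,\|X-Y\|^2=\|g\|^2/l_r .
\]
Lemma \ref{lem:three} is unaffected, since it tests $g$ only against feasible directions.

\medskip
\noindent\textbf{Example 5.2.} The condition $X_0\in\Omega$ cannot be dropped from Theorem \ref{thm1}. Take
\[
f_i(s,t)=8\big(\max\{|s+3t|-2,\,0\}\big)^2,\qquad\alpha=\tfrac14,\qquad x_{i,0}=(0,1),\qquad\lambda_{i,0}=0 .
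\]
Then $V_0=2$, $\mu=\frac34$, and $r^2=\frac83<4$. The gradient vanishes on $K$, so both step size conditions are met. The two agents agree at all times and the multipliers remain zero. The estimates are
\[
(0,1),\ (-4,0),\ (4,0),\ (-4,0),\ (4,0),\ \dots
\]
Hence $V_1=d_1^2=32$, and (i), (ii), and (iii) all fail.

\section{Conclusion}

The convergence theorem of Lei, Chen, and Fang has been derived, for its full range of step sizes, from the projection inequality and a telescoping sum of midpoint inequalities. Neither cocoercivity nor a convergence theorem for splitting methods is required. Since Lemma \ref{lem:three} does not refer to the algorithm, it may also be useful for other projected methods whose gradients are controlled only on a bounded part of the feasible set.

\end{document}
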